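# Optimal estimation of a partially shared subspace at any position in an unknown spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two related high-dimensional datasets may have a few principal directions in common, and these directions need not stand out in either spectrum. Yoon, Kim, Jung and Ahn (2026) found the limiting loss of a pooled estimator of the shared subspace when the noise is isotropic and every spike produces a sample outlier. We determine the smallest limiting loss among all estimators, in a larger Gaussian model where the remaining eigenvalues are arbitrary and the remaining eigenvectors are uniformly oriented. A polynomial-time estimator attains this loss without knowing any rank, eigenvalue or noise spectrum. It also recovers the shared rank whenever every shared direction can be estimated better than by chance. For one shared direction, this happens exactly when the product of two chi-square divergences, one for each dataset, exceeds one. In particular, a direction inside the bulk of both spectra can be estimated from the two datasets together, although neither alone gives any overlap with it.

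## 1 Introduction

A background dataset can help in the analysis of a target dataset when the two populations vary along common directions. High-dimensional theory for this problem usually takes these directions to be spikes over a flat noise spectrum. In practice the remaining eigenvalues may be widely spread, and a common direction may have many larger eigenvalues above it. No single sample eigenvector is then aligned with it.

Yoon et al. (2026) introduced the partially shared subspace (PSS) model, in which two spiked covariance matrices share a subspace with projection $P_S$. Their estimator $\hat P_S^{(\alpha)}$ is the leading eigenspace of an $\alpha$-weighted average of the two sample spiked projections. Their main theorem gives the limit $L(\alpha)$ of $\frac12\|\hat P_S^{(\alpha)}-P_S\|_F^2$. It assumes isotropic noise, spikes above the Baik–Ben Arous–Péché (BBP) threshold, and a separation condition on the distinct spikes. Their consistency result for the shared rank concerns an oracle estimator.

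We keep their proportional-growth regime and replace the isotropic noise by two arbitrary unknown spectra. We impose neither the BBP condition nor the separation condition. There are three contributions.

First, we find the exact limiting minimax loss $L^*$ for the shared subspace. The lower bound applies even to estimators that know all the population eigenvalues. In the setting of Yoon et al., $L^*<\inf_\alpha L(\alpha)$.

Second, we locate the phase transition for estimating the subspace. It depends on the whole spectral measure of a shared direction, and it can be crossed when that direction produces no outlier in either dataset.

Third, we construct an estimator that takes only the two samples as input and attains $L^*$. Asymptotically it never overestimates the shared rank, and above the transition it recovers the rank exactly.

Section 2 defines the model and Section 3 states the results. Section 4 treats two special cases, and Section 5 discusses limitations. The algorithm and all proofs are in the Appendix.

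### Related work

*Common principal components.* Partially common eigenstructures go back to Flury (1987). For shared subspaces of noisy low-rank matrices, Song, Yang and Ma (2026) obtain minimax rates. Li et al. (2026) consistently identify common spiked eigenvectors. Hong et al. (2023) and Baharav et al. (2025) find exact overlaps for optimally weighted pooling under isotropic noise. Seong, Hong and Jung (2026) allow a general bulk, with separated spikes and a deterministic auxiliary subspace.

*Multi-view spiked models.* For white noise and known parameters, Reeves (2020) gives information-theoretic formulas with matrix-valued overlaps. Yang, Sen and Lu (2026) and Du, Hu and Lepsveridze (2026) reach sharp thresholds with spectral methods, again for white noise. Our operator generalizes these linearized message-passing constructions, and our search over candidate operators follows the parameter search of Du et al.

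*Structured noise.* The overlap density used below is due to Ledoit and Péché (2011). Spectral preprocessing for one matrix with additive rotationally invariant noise is studied by Barbier et al. (2022) and Dudeja, Liu and Ma (2024). The reciprocal overlap density, and scalar equations resembling (5), appear in the latter paper. To our knowledge, the optimal loss for two sample covariance matrices with general spectra has not been determined before.

### Notations

The index $k$ ranges over $\{X,Y\}$. We write $\|\cdot\|$ for the operator or Euclidean norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\preceq$ for the semidefinite order. A *frame* is a matrix with orthonormal columns. The trace of an operator on a space of matrices is $\operatorname{Tr}$.

Let $S=\sum_i x_iw_iw_i^\top$ be a spectral decomposition, and let $J$ take values in the symmetric $m\times m$ matrices. Then $J[S]$ denotes the self-adjoint operator
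$$J[S]\,W=\sum_i w_iw_i^\top WJ(x_i),\qquad W\in\mathbb R^{p\times m}.$$

## 2 Partially shared subspace model with general spectra

### 2.1 Setup

Given $\Sigma_X$ and $\Sigma_Y$, we observe independent samples of sizes $n_X$ and $n_Y$ from $N(0,\Sigma_X)$ and $N(0,\Sigma_Y)$ in $\mathbb R^p$. Their sample covariance matrices are $S_X$ and $S_Y$. We assume
$$\Sigma_X=Q\operatorname{diag}(\lambda_i)Q^\top+Q_\perp B_XQ_\perp^\top,\qquad 
\Sigma_Y=U\operatorname{diag}(\gamma_j)U^\top+U_\perp B_YU_\perp^\top. \tag{1}$$
Here $Q$ and $U$ are frames with $r_X$ and $r_Y$ columns, and $B_X,B_Y$ are deterministic diagonal matrices. Given $(Q,U)$, the matrices $Q_\perp$ and $U_\perp$ are independent, uniformly distributed orthonormal bases of the two orthogonal complements. The ranks, the positive numbers $\lambda_i,\gamma_j$ and the matrix $Q^\top U$ do not depend on $p$.

### 2.2 The shared subspace

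As in the PSS model, $Q=[Q_S,Q_D]$ and $U=[U_S,U_D]$, with $U_S=Q_SR$ for an orthogonal matrix $R$. We take $\|Q_D^\top U_D\|<1$, which only says that the two distinct subspaces intersect trivially. Write $V=Q_S$, let $r$ be its number of columns, and put
$$P_S=VV^\top,\qquad \Lambda_k=V^\top\Sigma_kV=\sum_t t\,\Pi_{k,t}.$$
The sum is the spectral decomposition, and we call its values $t$ the *shared eigenvalues*. The matrices $\Lambda_X$ and $\Lambda_Y$ need not commute.

**Remark 1.** When $B_X$ and $B_Y$ are identity matrices, the random bases drop out, so (1) contains the model of Yoon et al. It also allows each dataset to have a number of further distinct spikes proportional to $p$. Some condition on the remaining eigenvectors is needed: if $\Sigma_X=\Sigma_Y$, every eigenvector is common to both.

## 3 Estimating the shared subspace

### 3.1 Asymptotics of sample eigenstructure

**Assumption 1.** We have $p/n_k\to c_k\in(0,\infty)$. The diagonal entries of $B_k$ lie in a fixed interval $[t_-,t_+]\subset(0,\infty)$, and their empirical distribution converges weakly to $H_k$.

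**Assumption 2.** No eigenvalue of $\Lambda_k$ is an atom of $H_k$.

Assumption 2 is automatic in the PSS model. It permits shared eigenvalues above, below or inside the support of $H_k$.

For $z\in\mathbb C^+$, let $s_k(z)$ be the solution in $\mathbb C^+$ of
$$z=-\frac1s+c_k\int\frac{t}{1+ts}\,dH_k(t). \tag{2}$$
For $t>0$, define probability measures $\nu_{k,t}$ and $\mu_k$ by
$$\int\frac{d\nu_{k,t}(x)}{x-z}=-\frac1{z\{1+ts_k(z)\}},\qquad \mu_k=\int\nu_{k,t}\,dH_k(t). \tag{3}$$
We collect known facts from Silverstein and Choi (1995), Rubio and Mestre (2011) and Ledoit and Péché (2011).

**Proposition 1.** Under Assumption 1, the following hold.

(i) Almost surely, $\|S_k\|$ is eventually below a constant $\bar x$, and the spectral distribution of $S_k$ converges to $\mu_k$. Let $q$ be a unit eigenvector of $\Sigma_k$ with fixed eigenvalue $t$, and let $w$ be a unit vector, both determined by population quantities. For continuous $\phi$,
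$$w^\top\phi(S_k)q-\langle w,q\rangle\int\phi\,d\nu_{k,t}\to0\quad\text{a.s.}$$

(ii) The function $s_k$ extends continuously to $(0,\infty)$, where $\mu_k$ has density $\operatorname{Im}s_k/(\pi c_k)$. The part of $\nu_{k,t}$ that is absolutely continuous with respect to $\mu_k$ has relative density
$$f_{k,t}(x)=\frac{c_kt}{x\,|1+ts_k(x)|^2},\qquad x>0.$$
If $c_k>1$, both measures have an atom at zero, and $f_{k,t}(0)>0$ is the ratio of the masses. If $c_k\le1$, neither has an atom there.

We assemble these densities into $r\times r$ matrices:
$$F_k(x)=\sum_tf_{k,t}(x)\Pi_{k,t},\qquad J_k=F_k^{-1},\qquad \Theta_k=I-\int F_k\,d\mu_k\succeq0.$$
The matrix $\Theta_k$ records the singular mass, which is the part carried by sample outliers.

### 3.2 The optimal loss

For $\Omega\succeq0$, define
$$g_k(\Omega)=\int(J_k+\Omega)^{-1}d\mu_k,\qquad \psi_k(\Omega)=g_k(\Omega)^{-1}-I-\Omega. \tag{4}$$
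Informally, $\psi_k(\Omega)$ is the precision that dataset $k$ adds to outside information of precision $\Omega$. Each dataset supplies the outside information for the other, which leads to
$$\Omega_X=\psi_Y(\Omega_Y),\qquad \Omega_Y=\psi_X(\Omega_X). \tag{5}$$
Lemma 7 shows that (5) has a largest solution, obtained by monotone iteration. For this solution, set
$$M=I-(I+\Omega_X+\Omega_Y)^{-1},\qquad L^*=r-\operatorname{tr}M.$$

**Theorem 2.** Suppose Assumption 1 holds and $(Q,U)$ is rotated by a common Haar orthogonal matrix. Let $\tilde P$ be any orthogonal projection of rank $o(p)$ computed from the samples, possibly using $Q^\top U$ and all population eigenvalues. Then
$$\limsup_{p\to\infty}\lambda_{\max}(V^\top\tilde PV-M)\le0\quad\text{a.s.}$$
If $\tilde P$ uses only dataset $k$, the same holds with $\Theta_k$ in place of $M$. Consequently, every rank-$r$ projection estimator satisfies
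$$\liminf_{p\to\infty}\ \sup_{Q,U}\ \mathbb E\,\tfrac12\|\tilde P-P_S\|_F^2\ge L^*,$$
where the supremum is over frames with the given $Q^\top U$.

We next determine when $M$ is nonzero. Decompose $\mathbb R^r$ orthogonally into minimal subspaces invariant under both $\Lambda_X$ and $\Lambda_Y$, and call them *blocks*. Let
$$\chi^2_{k,t}=\int(f_{k,t}-1)^2d\mu_k,$$
with $\chi^2_{k,t}=\infty$ if $\nu_{k,t}$ has a singular part with respect to $\mu_k$. When these divergences are finite on a block, define on that block
$$\mathcal T_k(Z)=\int(F_k-I)Z(F_k-I)\,d\mu_k.$$

**Theorem 3.** Under Assumptions 1 and 2, $M$ is block diagonal, and on each block it is either zero or positive definite. It is positive definite on a block if and only if one of the following holds:

(a) some $\chi^2_{k,t}$ on the block is infinite;

(b) all are finite, and $\mathcal T_Y\mathcal T_X$ has spectral radius greater than one.

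In particular, for $r=1$ with shared eigenvalues $\lambda$ and $\gamma$,
$$M>0\iff\chi^2_{X,\lambda}\,\chi^2_{Y,\gamma}>1.$$

### 3.3 Adaptive estimation

The proof shows that the estimable part of $V$ lies in a bounded number of bottom eigenvectors of a smoothed version of
$$J_X[S_X]+J_Y[S_Y].$$
This operator uses the whole of both sample spectra. Since $J_X$ and $J_Y$ are unknown, we first collect the bottom eigenvectors of a slowly growing list of candidate operators.

We then extract the shared directions from their span. Suppose $\varphi_k$ equals one at the shared eigenvalues and vanishes on most of the spectrum. High powers of $\varphi_X(\Sigma_X)\varphi_Y(\Sigma_Y)$ are then close to $P_S$. We estimate these powers on the span from a vanishing fraction of held-out observations, and we choose the functions from the data. Algorithm 1 in Appendix A gives the details. It returns a projection $\hat P_S$ and its rank $\hat r$.

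**Theorem 4.** Under Assumptions 1 and 2, for every sequence of frames $(Q,U)$, almost surely
$$V^\top\hat P_SV\to M,\qquad \operatorname{rank}M\le\hat r\le r\ \text{ for all large }p.$$
If $M\succ0$, then almost surely $\hat r=r$ for all large $p$, and
$$\tfrac12\|\hat P_S-P_S\|_F^2\to L^*.$$

The case $r=0$ is included. If $M$ is singular, any completion of $\hat P_S$ to rank $r$ has limiting loss at most $L^*$. Thus $L^*$ is the limiting minimax risk among rank-$r$ projections in every case, including at the transition.

## 4 Two special cases

### 4.1 Isotropic noise

For $H_k=\delta_1$, equation (2) gives
$$\frac1{f_{k,t}(x)}=1+\frac{t-1}{c_k}\Big(1-\frac xt\Big). \tag{6}$$
For $r=1$ and shared eigenvalues $1+\theta_k$, a nonzero $M$ then solves
$$\sum_k\frac{\theta_k^2(1-M)}{c_k(1+\theta_kM)}=1.$$
This agrees with the optimally weighted overlap in Baharav et al. (2025). For general $r$, the following comparison holds.

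**Corollary 5.** In the model of Yoon et al., under their Assumptions 1–3 and with $r\ge1$,
$$L^*<\operatorname{tr}\{I+\psi_X(0)+\psi_Y(0)\}^{-1}\le\inf_{0<\alpha<1}L(\alpha).$$

### 4.2 Shared eigenvalues inside the bulk

**Corollary 6.** Suppose Assumptions 1 and 2 hold, and $H_k$ has a density bounded below near each eigenvalue of $\Lambda_k$.

(i) For all $c_X,c_Y$, we have $\Theta_X=\Theta_Y=0$. The limiting minimax loss from either dataset alone is therefore the trivial value $r$.

(ii) As $c_X,c_Y\to0$, we have $M\to I$. In particular, $\hat r$ is consistent for all sufficiently small aspect ratios.

(iii) Let $r=1$, and let $H_k$ have mean $m_k$ and variance $v_k$. Then $M>0$ whenever
$$\frac{(\lambda-m_X)^2}{v_X+c_Xm_X^2}\cdot\frac{(\gamma-m_Y)^2}{v_Y+c_Ym_Y^2}>1.$$

For example, take both spectra uniform on $[1,9]$, $c_X=c_Y=1/4$ and $\lambda=\gamma=8.5$. About $p/16$ eigenvalues of each covariance matrix exceed the shared one. Each factor in (iii) equals $147/139$, so the shared rank is recovered and the estimated direction has positive limiting overlap.

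## 5 Discussion

We determined the optimal loss for a partially shared subspace under general unknown spectra and showed that it can be attained adaptively. A shared eigenvalue does not have to be a spike for its direction to be estimable.

Algorithm 1 establishes attainability in polynomial time. Its tuning sequences were chosen for the proof and are not usable at realistic dimensions, and we make no finite-sample claim. A practical version would estimate $s_k$ from the sample spectrum and use the formula for $f_{k,t}$.

Our converse concerns the subspace. When $M$ is singular, we do not decide whether its dimension could still be estimated. We also do not estimate the index positions of the shared eigenvalues, which are of order $p$ inside a bulk. Dependence between the two sets of bulk eigenvectors remains open.

## A Algorithm for shared subspace and rank estimation

Put $K=\lceil\log p\rceil$, $N=\lceil\log\log p\rceil$ and $D=4N^{11}$.

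Fix a list of all pairs $(A_X,A_Y)$ of univariate polynomials whose coefficients are rational symmetric matrices of a common size. Allowing repetitions, arrange that the $i$th pair has size and degree at most $i$.

Consider the functions on $[0,N]$ that take values in $\{0,1\}$ at multiples of $1/N$ and are linear in between. Let $\mathcal F$ consist of their Bernstein polynomials of degree $N^{10}$. Each maps $[0,N]$ into $[0,1]$ and is within $N^{-3}$ of its parent function.

**Algorithm 1.**

1. From each dataset, hold out $D$ batches of size $\lfloor p/\log p\rfloor$, with sample covariances $S_k^{(1)},\dots,S_k^{(D)}$. Compute $S_k$ from the remaining observations. (If there are too few observations, return zero.)
2. For each of the first $K$ listed pairs, take the eigenvectors of $A_X[S_X]+A_Y[S_Y]$ with eigenvalues strictly below the $(K+1)$th smallest. These eigenvectors are matrices with $p$ rows. Let $W$ be an orthonormal basis of the span of all their columns.
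3. For a noncommutative polynomial $T$ in $(\Sigma_X,\Sigma_Y)$ of degree at most $D$, define $\widehat T$ by replacing each monomial $\Sigma_{k_1}\cdots\Sigma_{k_l}$ with $S^{(1)}_{k_1}\cdots S^{(l)}_{k_l}$.
4. Call $\varphi=(\varphi_X,\varphi_Y)\in\mathcal F^2$ *admissible* if $\operatorname{tr}\widehat{\varphi_k(\Sigma_k)}\le p/10$ for both $k$. Put
$$T_\varphi=\{\varphi_X(\Sigma_X)\varphi_Y(\Sigma_Y)\}^N\{\varphi_Y(\Sigma_Y)\varphi_X(\Sigma_X)\}^N,\qquad 
C_\varphi=\tfrac12W^\top(\widehat T_\varphi+\widehat T_\varphi^\top)W-\tfrac1NI.$$
5. Choose an admissible $\varphi$ that maximizes the sum of the positive eigenvalues of $C_\varphi$, breaking ties in a fixed order. Let $E$ project onto the corresponding eigenvectors. Return $\hat P_S=WEW^\top$ and $\hat r=\operatorname{rank}E$.

Only $o(p)$ observations are held out, and $W$ has at most $K^3$ columns. Counting an eigendecomposition as cubic, the cost is $p^{3+o(1)}$ operations.

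## B Proofs

We take the experiments for different $p$ to be independent. By the two Borel–Cantelli lemmas, almost sure conclusions for this coupling hold for every coupling. We also give $(Q,U)$ a common Haar rotation. This is no restriction in Theorem 4, because Algorithm 1 is rotation equivariant. The letters $C$ and $\kappa$ denote positive constants that depend only on the fixed model parameters.

We use two results from free probability.

* **Asymptotic freeness** (Collins and Śniady, 2006). Independent orthogonally invariant matrices, with almost surely bounded norms and convergent spectral distributions, are almost surely asymptotically free.
* **Strong convergence** (Schultz, 2005; Bandeira, Boedihardjo and van Handel, 2023, Theorem 2.10). The norm of a polynomial in independent normalized GOE matrices converges almost surely to its norm at free semicircular elements. This extends in the standard way to matrix coefficients and continuous functions of the matrices.

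### B.1 Useful lemmas

The first two lemmas concern equation (5).

**Lemma 7.** The function $J_k$ is bounded. The map $\psi_k$ is continuous, monotone and concave, with $0\preceq\psi_k\preceq CI$. For $0\le\epsilon\le1$, the system
$$\Omega_X=\psi_Y(\Omega_Y)+\epsilon I,\qquad\Omega_Y=\psi_X(\Omega_X)+\epsilon I$$
has a solution $(\Omega_X^\epsilon,\Omega_Y^\epsilon)$ that dominates every *subsolution*, meaning every positive semidefinite pair satisfying the system with $\preceq$. Moreover,
$$G_\epsilon:=\{(1-\epsilon)I+\Omega_X^\epsilon+\Omega_Y^\epsilon\}^{-1}=g_k(\Omega_k^\epsilon)\to I-M\quad\text{as }\epsilon\downarrow0.$$

*Proof.* Drop the index $k$. At a point $x>0$ with $\operatorname{Im}s(x)>0$, take imaginary parts in (2), before and after multiplying by $s$. This gives
$$|s|^{-2}=c\int\frac{t^2\,dH}{|1+ts|^2},\qquad x=c\int\frac{t\,dH}{|1+ts|^2}.$$
Hence $x|s|^2\le1/t_-$ and $1/f_t(x)\le2(\bar x+t^2/t_-)/(ct)$. So $J$ is bounded.

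Completing the square gives, for $u\in\mathbb R^r$,
$$u^\top\psi(\Omega)u=\min_{y:\,\int y\,d\mu=u}\Big\{\mathcal A(y)+\int(y-u)^\top\Omega(y-u)\,d\mu\Big\}, \tag{7}$$
where
$$\mathcal A(y)=\int y^\top Jy\,d\mu-\|u\|^2=u^\top\Theta u+\int(y-Fu)^\top J(y-Fu)\,d\mu\ge0.$$
The minimizer is $y=(J+\Omega)^{-1}g(\Omega)^{-1}u$. Formula (7) gives positivity, monotonicity and concavity, and the choice $y\equiv u$ gives boundedness. Continuity follows by dominated convergence from $(J+\Omega)^{-1}\preceq F$.

Iterate the system from $\Omega_X=\Omega_Y=(C+1)I$. The iterates decrease and dominate every subsolution, so their limit is the required solution. These solutions decrease as $\epsilon\downarrow0$. Their limit solves (5) and dominates its largest solution, so the two are equal. The formula for $G_\epsilon$ follows from (4). ∎

**Lemma 8.** Suppose Assumption 2 holds, and let $\Omega\succeq0$.

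(i) If $\Theta_ku=0$ and $\Omega(F_k-I)u=0$ almost everywhere, then $\Omega\Pi_{k,t}u=0$ for all $t$.

(ii) The hypothesis of (i) holds if $u^\top\psi_k(\Omega/2)u\le\frac12u^\top\psi_k(\Omega)u$. In particular, it holds if $\psi_k(\Omega)u=0$.

(iii) The matrices $\Omega_X,\Omega_Y,M$ have the same kernel, which is invariant under both $\Lambda_k$. On the range of $M$,
$$\psi_X(\Omega_X/2)\succ\Omega_Y/2,\qquad\psi_Y(\Omega_Y/2)\succ\Omega_X/2. \tag{8}$$

*Proof.* (i) The hypothesis says that the vector measure $\sum_t(\nu_t-\mu)\,\Omega\Pi_tu$ vanishes. It suffices to show that the measures $\nu_t-\mu$ are linearly independent. Suppose $\sum_tb_t(\nu_t-\mu)=0$, and put $\sigma=\sum_tb_t(\delta_t-H)$. By (3), $\int(1+ts)^{-1}d\sigma(t)=0$ for $s$ in an open subset of $\mathbb C^+$, so $\sigma=0$. Assumption 2 then gives $b_t=\sigma(\{t\})=0$.

(ii) Let $y$ be the minimizer in (7) for $\Omega/2$. Then
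$$u^\top\psi(\Omega/2)u\ge\tfrac12\mathcal A(y)+\tfrac12u^\top\psi(\Omega)u.$$
So $\mathcal A(y)=0$, which means $\Theta u=0$ and $y=Fu$. The function $(J+\Omega/2)y=u+\Omega Fu/2$ is constant. Hence $\Omega Fu$ equals its mean $\Omega u$.

(iii) If $u\in\ker\Omega_Y=\ker\psi_X(\Omega_X)$, then (i) and (ii) put $u$ and $\Lambda_Xu$ in $\ker\Omega_X$. Together with the symmetric statement, this proves the first claim. On the range of $M$, both $\Omega_k$ are positive definite, so (i) and (ii) give (8). ∎

We next regard $J_X$ and $J_Y$ as matrices over the reduced free product of $L^\infty(\mu_X)$ and $L^\infty(\mu_Y)$. Let $\tau$ denote the trace applied entrywise, and put $d=J_X+J_Y-I$. The following proof adapts devices of Haagerup (1997) and Lehner (1999).

**Lemma 9.** (i) Let $\tilde J_X,\tilde J_Y$ be bounded positive semidefinite matrices over the two factors of a reduced free product. Suppose the constant matrices $\Omega'_X,\Omega'_Y,G\succ0$ satisfy $\tau[(\tilde J_k+\Omega'_k)^{-1}]\preceq G$. Then
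$$\tilde J_X+\tilde J_Y\succeq G^{-1}-\Omega'_X-\Omega'_Y.$$

(ii) We have $d\succeq0$ and $\tau[(d+\epsilon I)^{-1}]=G_\epsilon$ for $0<\epsilon\le1$.

*Proof.* (i) Put $y_k=G^{1/2}(\tilde J_k+\Omega'_k)G^{1/2}$. In the free product Hilbert space, let $P_k$ project onto the span of the vacuum and the reduced words that do not begin in factor $k$. Then $P_ky_k^{-1}P_k=\tau(y_k^{-1})P_k\preceq P_k$. Thus $\|y_k^{-1/2}P_k\|\le1$, which gives $P_k\preceq y_k$. Since $P_X+P_Y\succeq I$, we obtain $y_X+y_Y\succeq I$, which is the claim.

(ii) Use $\tilde J_k=J_k$, $\Omega_k'=\Omega_k^\epsilon$ and $G=G_\epsilon$. Then $a_k=y_k^{-1}-I$ is centered, and
$$G^{1/2}(d+\epsilon I)G^{1/2}=y_X+y_Y-I=y_X(I-a_Xa_Y)y_Y. \tag{9}$$
Part (i), applied for every $\epsilon$, gives $d\succeq0$. Hence $I-w$ is invertible, where $w=a_Xa_Y$.

We show that $w^l\to0$ in $L^2$. Put $A=(J_X+\Omega_X^\epsilon)^{-1}$, so that $\int A\,d\mu_X=G$. Integrating $(A-F_XG)^\top J_X(A-F_XG)\succeq0$ and using $\int F_X\,d\mu_X\preceq I$ gives $\int AJ_XA\,d\mu_X\succeq G^2$. Therefore $\int A\Omega_X^\epsilon A\,d\mu_X\preceq G-G^2$.

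Set $Z_k=G^{1/2}\Omega_k^\epsilon G^{1/2}\succ0$ and $\mathcal K_k(Z)=\tau(a_kZa_k)$. The last inequality reads
$$\mathcal K_X(Z_X)\preceq I-G-Z_X=Z_Y-\epsilon G.$$
The same holds with $X$ and $Y$ exchanged. By freeness, $\tau[(w^l)^*Z_Xw^l]=(\mathcal K_Y\mathcal K_X)^l(Z_X)$, which tends to zero geometrically.

It follows that $(I-w)^{-1}=\sum_{l\ge0}w^l$ in $L^2$. The inverse of (9) is therefore $\sum_l(I+a_Y)w^l(I+a_X)$. Apart from $I$, every term is an alternating product of centered elements. Applying $\tau$ thus gives $I$, as required. ∎

We now define the finite-dimensional version of $d$. For every $t>0$, the proof of Lemma 7 shows that $j_{k,t}=d\mu_k/d\nu_{k,t}$ exists and is bounded. It equals $1/f_{k,t}$ almost everywhere under $\mu_k$. For small $\eta>0$, choose continuous functions with
$$\eta\le j^\eta_{k,t}\le C,\qquad\int|j^\eta_{k,t}-j_{k,t}-\eta|\,d\nu_{k,t}\le\eta^2. \tag{10}$$
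Then $\int j^\eta_{k,t}\,d\nu_{k,t}=1+O(\eta)$. Put
$$J_k^\eta=\sum_tj^\eta_{k,t}\Pi_{k,t},\qquad\mathcal D=J_X^\eta[S_X]+J_Y^\eta[S_Y]-I.$$
We have $J_k^\eta\to J_k$ in $L^1(\mu_k)$, and $\|\mathcal D\|\le C$ uniformly in $\eta$.

Write $a\approx b$ if almost surely $\limsup_p|a-b|$ is at most a deterministic quantity that tends to zero with $\eta$. A superscript $\circ$ denotes restriction to the range of $M$ in $\mathbb R^r$. By Lemma 8, $\mathcal D$ acts separately on the corresponding columns.

**Lemma 10.** (i) Let $\mathsf E_u$ be right multiplication by $uu^\top$. For continuous $\phi$,
$$p^{-1}\operatorname{Tr}\{\phi(\mathcal D)\mathsf E_u\}\approx u^\top\tau[\phi(d)]u.$$

(ii) Under Assumption 2, there is $\delta>0$ with $d^\circ\succeq3\delta I$ and the following property. For each small $\eta$, almost surely for large $p$, the operator $\mathcal D^\circ$ has at most $C$ eigenvalues below $2\delta$.

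*Proof.* Draw an independent uniform frame $Q'$. Choose an orthogonal $O$, depending only on $(Q,Q')$, with $OQ=Q'$ and $\operatorname{rank}(O-I)\le2r_X$. Then $S_X'=OS_XO^\top$ and $S_Y'=S_Y$ are independent and orthogonally invariant. Substituting them changes $\mathcal D$ by an operator of bounded rank. Part (i) follows from asymptotic freeness and polynomial approximation, followed by $\eta\to0$.

For (ii), work on the range of $M$ and put $\Omega_k'=\Omega_k/2$. By (8), for some $\delta>0$,
$$g_k(\Omega_k')\prec G:=\{(1+3\delta)I+\Omega_X'+\Omega_Y'\}^{-1}.$$
Lemma 9(i) gives $d^\circ\succeq3\delta I$. For small $\eta$, the strict inequality persists with $J_k^\eta$ in place of $J_k$.

Cover $[0,\bar x]$ by finitely many short disjoint intervals $I_l$ with $\mu_k$-null endpoints. Choose constant matrices $C_l\succeq0$ that are below $J_k^\eta$ on $I_l$ and uniformly close to it there. When $\mu_k(I_l)>0$, choose a continuous $b_l:\mathbb R\to[0,1]$ supported on an interval of semicircular mass less than $\mu_k(I_l)$. Take these supports disjoint, and the semicircular integrals of the $b_l$ close to $\mu_k(I_l)$. For sufficiently fine choices, $\tilde J_k=\sum_lb_lC_l$ satisfies the hypothesis of Lemma 9(i) under the semicircle law.

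Let $\Gamma_X,\Gamma_Y$ be independent GOE matrices. Eventually $\Gamma_k$ has fewer eigenvalues in the support of $b_l$ than $S_k'$ has in $I_l$. Both matrices have Haar eigenvectors independent of their eigenvalues. We may therefore couple their eigenvectors so that $J_k^\eta[S_k']\succeq\tilde J_k[\Gamma_k]$. Strong convergence and Lemma 9(i) now give
$$J_X^\eta[S_X']+J_Y^\eta[S_Y']-I\succeq(3\delta-o(1))I.$$
The bounded-rank comparison finishes the proof. ∎

The next two lemmas compare the true posterior with a quadratic one. Let $\mathcal L(Q)$ be the likelihood of dataset $X$ after averaging over $Q_\perp$. Put $\pi_X(Q)=\mathcal L(Q)/\int\mathcal L(Q')\,dQ'$, where $dQ'$ is the uniform probability measure. The first lemma uses the continuity behind the Markov–Krein correspondence (Kerov, 1998).

**Lemma 11.** Suppose $\|S_X\|\le\bar x$. For all frames $Q,Q'$, we have $|\log\mathcal L(Q)-\log\mathcal L(Q')|\le Cp$. For every $\epsilon>0$ there are $l_0$ and $\delta_0>0$, independent of $p$, such that the bound improves to $\epsilon p$ whenever
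$$\max_{l\le l_0}\|Q^\top S_X^lQ-Q'^\top S_X^lQ'\|\le\delta_0.$$

*Proof.* Let $x$ and $x'$ list, in decreasing order, the eigenvalues of the compressions of $S=S_X$ to the complements of $Q$ and $Q'$. Up to a constant,
$$\log\mathcal L(Q)=-\frac{n_X}2\sum_i\frac{q_i^\top Sq_i}{\lambda_i}+\Psi(x),\qquad
\Psi(x)=\log\int e^{-\frac{n_X}2\operatorname{tr}(OB_X^{-1}O^\top\operatorname{diag}x)}\,dO.$$
The first term satisfies both claims.

The function $\Psi$ is symmetric and convex, and its partial derivatives are bounded by $Cp$. On the segment from $x$ to $x'$, these derivatives are therefore ordered like the coordinates. Summation by parts gives
$$|\Psi(x)-\Psi(x')|\le Cp\max_l\Big|\sum_{i\le l}(x_i-x_i')\Big|\le Cp\sup_{0\le t\le\bar x}|\Delta(t)|,$$
where $\Delta(t)=\sum_i\{(x_i-t)_+-(x_i'-t)_+\}$. The second inequality uses $\sum_{i\le l}x_i=\min_{0\le t\le\bar x}\{lt+\sum_i(x_i-t)_+\}$.

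By interlacing, $\Delta$ is $r_X$-Lipschitz, and $\Delta(\bar x)=0$. This proves the first claim. For the second,
$$\int_0^{\bar x}t^l\Delta(t)\,dt=\frac{\sum_i\{x_i^{l+2}-(x_i')^{l+2}\}}{(l+1)(l+2)}.$$
Expanding $\operatorname{tr}\{(I-QQ^\top)S\}^m$ shows that $\sum_ix_i^m-\operatorname{tr}S^m$ is a fixed polynomial in the entries of $Q^\top S^lQ$, $l\le m$. So the hypothesis makes any prescribed finite set of moments of $\Delta$ small. By the Arzelà–Ascoli and Weierstrass theorems, this makes $\sup|\Delta|$ small. ∎

For a matrix $Z$ with columns $z_1,\dots,z_{r_X}$, define
$$e_X(Z)=\prod_i\det\{j^\eta_{X,\lambda_i}(S_X)\}^{1/2}\exp\Big[-\frac p2z_i^\top\{j^\eta_{X,\lambda_i}(S_X)-I\}z_i\Big].$$
Define $\pi_Y$ and $e_Y$ in the same way. The entropy in the next proof is the reversed divergence familiar from large deviations of spectral measures (Gamboa and Rouault, 2011).

**Lemma 12.** Uniformly in $S_X$, we have $\int e_X(Q')\,dQ'\le e^{o(p)}$. There is a deterministic $\omega(\eta)>0$, tending to zero with $\eta$, such that at the true frame
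$$\pi_X(Q)\le e^{\omega(\eta)p}e_X(Q)\quad\text{a.s. for large }p.$$
The same holds for $Y$.

*Proof.* Let $\mathbb G$ be the law of a matrix $Z$ with independent $N(0,1/p)$ entries. Then $\mathbb E_{\mathbb G}\,e_X(Z)=1$. The polar factor $Q'=Z(Z^\top Z)^{-1/2}$ is uniform and independent of $Z^\top Z$. The event $\|Z^\top Z-I\|\le p^{-1/4}$ has probability tending to one, and on it $|\log e_X(Z)-\log e_X(Q')|\le Cp^{3/4}$. This proves the first claim.

Abbreviate the indices $(X,\lambda_i)$ to $i$, and put $\mathcal I=\frac12\sum_i\int\log j_i^\eta\,d\mu_X$. Proposition 1 and (10) give
$$p^{-1}\log e_X(Q)=\mathcal I+O(\eta)+o(1).$$
Given $S=S_X$ and $Q$, let $\mathbb G'$ be the law of independent columns
$$z_i\sim N\big(\sqrt\eta\,j_i^\eta(S)^{-1/2}q_i,\ p^{-1}j_i^\eta(S)^{-1}\big).$$
Under $\mathbb G'$, each $z_i^\top S^lz_m$ has variance $O(1/p)$ for fixed $\eta$. By Proposition 1, its mean tends to
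$$\delta_{im}\int x^l\,\frac{\eta+j_i}{j_i^\eta}\,d\nu_i.$$
By (10), the ratio in this integral is within $\eta$ of one in $L^1(\nu_i)$.

This has two consequences. First, the Gaussian entropy formula gives $p^{-1}\mathrm{KL}(\mathbb G'\|\mathbb G)=\mathcal I+O(\eta)+o(1)$. Second, with probability tending to one, $Q'^\top S^lQ'$ is within $C_l\eta$ of $Q^\top S^lQ$. The Gibbs variational inequality gives
$$\log\pi_X(Q)\le\mathbb E_{\mathbb G'}\{\log\mathcal L(Q)-\log\mathcal L(Q')\}+\mathrm{KL}(\mathbb G'\|\mathbb G).$$
By Lemma 11, the expectation divided by $p$ is $\approx0$. Comparing the two expressions involving $\mathcal I$ proves the claim. ∎

The following identity drives both the lower bound and its attainment. Its concentration step follows the moment generating function argument of Chatterjee (2007).

**Lemma 13.** Let $\mathsf F$ be a linear operator on $\mathbb R^{p\times r}$ that is a function of the samples, with norm bounded uniformly in $p$ and $\eta$. Then
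$$\langle\mathsf FV,\mathcal DV\rangle\approx p^{-1}\operatorname{Tr}\mathsf F.$$

*Proof.* Assume $\|\mathsf F\|\le1$. Under a reference law $\mathbb P_0$, let $(Q,U)$ and the two samples be mutually independent, with their true marginal laws. The true law $\mathbb P$ has density $\pi_X(Q)\pi_Y(U)$ with respect to $\mathbb P_0$.

Let $\mathbb P_1$ be the finite measure with density $e_X(Q)e_Y(U)$. Each marginal sample law is rotation invariant, so Lemma 12 shows that $\mathbb P_1$ has total mass at most $e^{o(p)}$.

Under $\mathbb P_1$, condition on the samples and on $(Q_D,U_D)$. Let $P_D$ project onto $\operatorname{span}(Q_D,U_D)$. On the manifold of frames with $P_DV=0$, the conditional density of $V$ is proportional to $\exp\{-\frac p2\langle V,\mathcal DV\rangle\}$. The field
$$\xi(V)=(I-P_D-VV^\top)\,\mathsf FV$$
is tangent to this manifold. Its ambient derivative is $Z\mapsto\mathsf FZ-ZV^\top(\mathsf FV)$, plus an operator of bounded rank and norm. The manifold has bounded codimension, so
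$$\operatorname{div}\xi=\operatorname{Tr}\mathsf F-p\langle\mathsf FV,V\rangle+O(1).$$

Put
$$h(V)=p^{-1}\operatorname{Tr}\mathsf F-\langle\mathsf FV,V\rangle-\langle\xi,\mathcal DV\rangle.$$
Both $\|\xi\|_F$ and $\|\nabla h\|_F$ are bounded uniformly in $p$ and $\eta$. The divergence theorem gives, under the conditional law,
$$\mathbb E\big[e^{\theta h}\{ph+\theta\langle\nabla h,\xi\rangle+O(1)\}\big]=0.$$
Thus $|\frac d{d\theta}\log\mathbb Ee^{\theta h}|\le C(1+|\theta|)/p$. By Chernoff's bound, $|h|>x$ has conditional probability at most $Ce^{-\kappa px^2}$. It follows that
$$\mathbb P\big(|h|>x,\ \pi_X\pi_Y\le e^{2\omega(\eta)p}e_Xe_Y\big)\le C\exp\{2\omega(\eta)p-\kappa px^2+o(p)\}.$$
This is summable for $\kappa x^2=3\omega(\eta)$. Lemma 12 therefore gives $h\approx0$ under $\mathbb P$.

Finally, Proposition 1 and (10) give $\|(P_D+VV^\top)\mathcal DV-V\|_F\approx0$. Substitution yields $h\approx p^{-1}\operatorname{Tr}\mathsf F-\langle\mathsf FV,\mathcal DV\rangle$. ∎

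The last lemma controls the extraction step of the algorithm.

**Lemma 14.** There is $\beta<1$ such that, almost surely for large $p$, the following hold for every $\varphi\in\mathcal F^2$.

(i) We have $\|W^\top(\widehat T_\varphi-T_\varphi)W\|\le p^{-1/3}$ and $|\operatorname{tr}\widehat{\varphi_k(\Sigma_k)}-\operatorname{tr}\varphi_k(\Sigma_k)|\le p^{2/3}$.

(ii) If $\operatorname{tr}\varphi_k(\Sigma_k)\le p/8$ for both $k$, then $\|\varphi_X(\Sigma_X)\varphi_Y(\Sigma_Y)(I-P_S)\|\le\beta$.

*Proof.* (i) Condition on the populations and on $W$. Outside events of summable probability, all batch covariances have norm at most $C\log p$. For fixed unit vectors $v,w$, Bernstein's inequality gives
$$|v^\top(S_k^{(l)}-\Sigma_k)w|\le Cp^{-1/2}\log p$$
with probability at least $1-p^{-5}$.

Replace the factors of a monomial one at a time, conditioning on the other batches. The error in a fixed bilinear form is at most $D(C\log p)^Dp^{-1/2}=p^{-1/2+o(1)}$. Take a union bound over the $p^{o(1)}$ monomials, all pairs of columns of $W$, and the $p$ diagonal entries. The absolute coefficients of each polynomial sum to at most $3^D=p^{o(1)}$, which proves (i).

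(ii) Work in $\operatorname{span}(V)^\perp$, which is invariant under both $\Sigma_k$. For large $p$, both population spectra lie in $[0,N]$. Let $E_X$ be spanned by $Q_D$ and those columns of $Q_\perp$ whose eigenvalues satisfy $\varphi_X>1/2$. There are at most $p/4$ such columns. Define $E_Y$ likewise.

These spaces are distributed as $\operatorname{span}(Q_D,Z_X)$ and $\operatorname{span}(U_D,Z_Y)$, where $Z=[Z_X,Z_Y]$ has independent $N(0,1/p)$ entries and at most $p/2$ columns. With probability $1-Ce^{-\kappa p}$, we have $\|Z\|\le3$, and the projection of $Z$ off $\operatorname{span}(Q_D,U_D)$ has smallest singular value at least $1/5$. Since $\|Q_D^\top U_D\|<1$, the matrix $[Q_D,U_D,Z]$ then has bounded condition number. Therefore
$$\operatorname{dist}(y,E_X)^2+\operatorname{dist}(y,E_Y)^2\ge\kappa\|y\|^2\quad\text{for all }y.$$
A union bound makes this simultaneous over the $p^{o(1)}$ pairs $\varphi$.

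For a unit vector $x$, put $y=\varphi_Y(\Sigma_Y)x$ and $z=\varphi_X(\Sigma_X)y$. Then
$$\|y\|^2\le1-\tfrac34\operatorname{dist}(y,E_Y)^2,\qquad\|z\|^2\le\|y\|^2-\tfrac34\operatorname{dist}(y,E_X)^2.$$
Hence $\|z\|^2\le1-\frac34\kappa\|z\|^2$, which proves (ii). ∎

### B.2 Proof of Theorem 2

Fix $0<\epsilon\le1$ and a unit vector $u$. Let $\mathcal D_+$ be the positive part of $\mathcal D$, and put
$$\mathsf R=(\mathcal D_++\epsilon I)^{-1},\qquad\mathsf K=I-\mathsf R\mathcal D,\qquad V_0=\mathsf KV,\qquad V_1=V-V_0.$$
The operators $\mathsf R$ and $\mathsf K$ commute and are positive. Lemma 13 with $\mathsf F=\mathsf R\mathsf T$ gives
$$\langle\mathsf TV,V_1\rangle\approx p^{-1}\operatorname{Tr}(\mathsf R\mathsf T).$$
We make three choices of $\mathsf T$.

* For $\mathsf T=\mathsf E_u$, Lemmas 9 and 10 give $\langle Vu,V_1u\rangle\approx u^\top G_\epsilon u$.
* For $\mathsf T=\mathsf E_u\mathsf K$, we get $\langle V_0u,V_1u\rangle\approx p^{-1}\operatorname{Tr}(\mathsf K\mathsf R\mathsf E_u)\ge0$.
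* For $\mathsf T=\tilde P\mathsf R\mathcal D$, which has rank $o(p)$, we get $\|\tilde PV_1\|_F^2\approx0$.

Therefore
$$\|\tilde PVu\|^2\approx\|\tilde PV_0u\|^2\le\|V_0u\|^2=1-\langle Vu,V_1u\rangle-\langle V_0u,V_1u\rangle.$$
Letting $\eta\to0$ and then $\epsilon\to0$ gives $\limsup_p\|\tilde PVu\|^2\le u^\top Mu$. Applying this to a countable dense set of $u$ proves the first claim.

If only dataset $X$ is used, discard dataset $Y$ and set $\pi_Y=e_Y=1$ and $J_Y=J_Y^\eta=I$. The argument is unchanged. Now $\psi_Y\equiv0$, so $\Omega_X=0$ and $M=I-g_X(0)=\Theta_X$. The case of dataset $Y$ is symmetric.

For rank-$r$ projections, $\frac12\|\tilde P-P_S\|_F^2=r-\operatorname{tr}(V^\top\tilde PV)$. Fatou's lemma bounds the Haar-averaged risk, and hence the maximal risk. ∎

### B.3 Proof of Theorem 3

The iteration in Lemma 7 preserves the blocks, so we may work on one block. Lemma 8(iii) shows that $M$ is zero or positive definite there. It is nonzero exactly when (5) has a nonzero subsolution.

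Suppose $\chi^2_{X,t}=\infty$, and let $a$ be a corresponding unit eigenvector of $\Lambda_X$. By Lemma 8, $\ker\psi_Y(aa^\top)\subseteq a^\perp$. Concavity then gives $\psi_Y(saa^\top)\succeq\kappa saa^\top$ for $0\le s\le1$.

Also $\psi_X(saa^\top)\succeq\psi(s)aa^\top$, where $\psi$ is the scalar version of (4) for $f_{X,t}$. We have $\psi(s)/s\to\infty$ as $s\downarrow0$. This is immediate if there is a singular part, since then $\psi(0)>0$, and otherwise it follows by monotone convergence. Hence $(\kappa saa^\top,saa^\top)$ is a subsolution for small $s$. The case $\chi^2_{Y,t}=\infty$ is symmetric.

Now suppose all the divergences are finite. Taking $y=F_ku$ in (7) gives $\psi_k\preceq\mathcal T_k$. Dominated convergence in (4) gives $\psi_k(sZ)/s\to\mathcal T_k(Z)$ as $s\downarrow0$.

If $M\succ0$, then (8) gives $\mathcal T_Y\mathcal T_X(\Omega_X)\succ\Omega_X$, so the spectral radius $\rho$ exceeds one. Conversely, let $\rho>1$. The Perron–Frobenius theorem for positive maps gives nonzero $Z_X,Z_Y\succeq0$ with
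$$\mathcal T_X(Z_X)=\sqrt\rho\,Z_Y,\qquad\mathcal T_Y(Z_Y)=\sqrt\rho\,Z_X.$$
By Lemma 8(i), their kernels coincide and are invariant, so both matrices are positive definite. Then $(sZ_X,sZ_Y)$ is a subsolution for small $s$.

For $r=1$, the map $\mathcal T_k$ is multiplication by $\chi^2_{k,t}$, which is positive by Lemma 8(i). This gives the last claim. ∎

### B.4 Proof of Theorem 4

**Step 1: the span of $W$ has the optimal overlap.** We show that
$$\liminf_p\operatorname{tr}(W^\top P_SW)\ge\operatorname{tr}M. \tag{11}$$
We may assume $M\ne0$. The observations that are not held out satisfy Assumption 1 with the same $c_k$, so the lemmas apply to them.

Take $\delta$ from Lemma 10, and let $\mathsf P$ be the spectral projection of $\mathcal D^\circ$ on $(-\infty,\delta)$. It has bounded rank. Let $\mathsf R$ invert $\mathcal D^\circ$ on the range of $I-\mathsf P$ and vanish on the range of $\mathsf P$. Put $V_1=(I-\mathsf P)V^\circ=\mathsf R\mathcal D^\circ V^\circ$.

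Apply Lemma 13 with $\mathsf F=\mathsf R$ and with $\mathsf F=\mathsf RWW^\top(I-\mathsf P)$, both extended by zero to the other columns. This gives
$$\langle V^\circ,V_1\rangle\approx p^{-1}\operatorname{Tr}\mathsf R,\qquad\|W^\top V_1\|_F\approx0.$$
Up to bounded rank, $\mathsf R=\phi(\mathcal D^\circ)$ with $\phi(x)=1/\max(x,\delta)$. Lemmas 7, 9 and 10 therefore give
$$p^{-1}\operatorname{Tr}\mathsf R\approx\operatorname{tr}\tau[(d^\circ)^{-1}]=\operatorname{tr}(I-M^\circ).$$
Thus $\langle V^\circ,\mathsf PV^\circ\rangle\approx\operatorname{tr}M$.

Fix $0<\zeta<\delta/2$. By polynomial approximation, some fixed pair in the list gives an operator eventually within $\zeta$ of $\mathcal D^\circ$. For large $p$ this pair is used, and all its discarded eigenvalues are at least $3\delta/2$. The Davis–Kahan theorem gives
$$\|(I-WW^\top)\mathsf PV^\circ\|_F\le2\sqrt r\,\zeta/\delta.$$
Since $\zeta$ is arbitrary, the left side tends to zero. Hence
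$$\|W^\top V^\circ\|_F^2=\langle V^\circ,WW^\top(\mathsf PV^\circ+V_1)\rangle\approx\operatorname{tr}M.$$
The left side does not depend on $\eta$, so (11) follows.

**Step 2: extraction.** By Lemma 14, every admissible pair satisfies $T_\varphi\preceq P_S+\beta^{2N}I$. Eventually $\beta^{2N}+p^{-1/3}\le1/N$, so
$$C_\varphi\preceq W^\top P_SW. \tag{12}$$
Hence $C_\varphi$ has at most $r$ positive eigenvalues, and $\hat r\le r$. Inequality (12) also shows that $\operatorname{tr}(\hat P_SP_S)$ is at least the maximum in step 5 of the algorithm.

Now choose parent functions equal to one at the grid points within $1/N$ of a shared eigenvalue, and zero at the other grid points. Their supports shrink to the shared eigenvalues. Assumption 2 gives $\operatorname{tr}\varphi_k(\Sigma_k)=o(p)$, so this pair is eventually admissible. At the shared eigenvalues $\varphi_k\ge1-N^{-3}$, and therefore
$$\|T_\varphi-P_S\|\le4N^{-2}+\beta^{2N}\to0.$$
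By Weyl's inequality, the maximum in step 5 is at least $\operatorname{tr}(W^\top P_SW)-o(1)$.

With (11), this gives $\liminf_p\operatorname{tr}(V^\top\hat P_SV)\ge\operatorname{tr}M$. Theorem 2 gives $V^\top\hat P_SV\preceq M+o(1)I$. Together these imply $V^\top\hat P_SV\to M$, and hence $\hat r\ge\operatorname{rank}M$ eventually. The statement about the loss follows. ∎

### B.5 Proof of Corollary 5

Let $\hat Q=[\hat Q_S,\hat Q_D]$ and $\hat U=[\hat U_S,\hat U_D]$ be the sample spiked eigenvectors, signed to agree with their population versions. Let $\Phi_X,\Phi_Y$ be the diagonal matrices of the limiting cosines of the shared ones. Yoon et al. show that
$$V^\top[\hat Q_S,\hat U_S]\to A:=[\Phi_X,R\Phi_Y],\qquad\hat Q_S^\top\hat U_S\to\Phi_XR\Phi_Y.$$
They also show that $\hat Q_D,\hat U_D$ are asymptotically orthogonal to $V,\hat Q_S,\hat U_S$, and that $\|\hat Q_D^\top\hat U_D\|$ has a limit below one.

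The singular part of each $\nu_{k,t}$ is the atom at its outlier, so $\Theta_X=\Phi_X^2$ and $\Theta_Y=R\Phi_Y^2R^\top$. The Gram matrix of $[\hat Q_S,\hat U_S]$ tends to $A^\top A+\Delta$, where $\Delta=\operatorname{diag}(I-\Phi_X^2,I-\Phi_Y^2)$. If $P$ projects onto $\operatorname{span}(\hat Q,\hat U)$, Woodbury's identity gives
$$I-V^\top PV\to(I+A\Delta^{-1}A^\top)^{-1}=\{I+\psi_X(0)+\psi_Y(0)\}^{-1}.$$
Since $\hat P_S^{(\alpha)}\preceq P$, the second inequality follows.

For the first, both $\Omega_k$ are positive definite because both $\psi_k(0)$ are. Suppose $u^\top\psi_k(\Omega_k)u=u^\top\psi_k(0)u$. The minimizer in (7) must then be $y\equiv u$, so $J_ku$ is constant. By (6), this forces $u=0$. Hence $\Omega_X+\Omega_Y\succ\psi_X(0)+\psi_Y(0)$. ∎

### B.6 Proof of Corollary 6

(i) Let $t_0$ be a shared eigenvalue. By (3) and Proposition 1, the singular part of $\nu_{k,t_0}$ is carried by points $x>0$ with $s_k(x)=-1/t_0$. The imaginary part of (2) gives $c_k\int t^2|s_k|^2|1+ts_k|^{-2}dH_k<1$ on $\mathbb C^+$. At such a point, Fatou's lemma would give
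$$c_k\int\frac{t^2}{(t-t_0)^2}\,dH_k\le1.$$
This integral is infinite by hypothesis, so $\Theta_k=0$. Theorem 2 gives the rest.

(ii) Expanding (3) at infinity shows that $\nu_{k,t}$ has mean $t$ and variance $c_ktm_k$. Thus $\nu_{k,t}\to\delta_t$ and $\mu_k\to H_k$ weakly as $c_k\to0$. For $w>0$ and a closed interval $A$ centered at a shared eigenvalue $t$,
$$\int\frac{f_{k,t}}{1+wf_{k,t}}\,d\mu_k\le\frac{\mu_k(A)}w+\nu_{k,t}(A^c).$$
Let $c_k\to0$ and then shrink $A$. By Assumption 2, $g_k(wI)\to0$. So for each $w$, the pair $(wI,wI)$ is a subsolution for all small $c_X,c_Y$. Hence $M\to I$.

(iii) The measure $\mu_k$ has mean $m_k$ and variance $v_k+c_km_k^2$. The Cauchy–Schwarz inequality gives $(t-m_k)^2\le\chi^2_{k,t}(v_k+c_km_k^2)$. Theorem 3 completes the proof. ∎
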